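# Approximation of constrained dynamic programs uniformly in the discount factor, with application to finite Markov chains under star-shaped risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted dynamic programs with $N$ states and $m$ recursively defined costs in $[0,1]$, whose one-step maps are monotone, contracting and star-shaped. We prove that the set of achievable cost vectors lies between a semialgebraic subsolution and a semialgebraic supersolution of the set-valued Bellman equation. The two are $\epsilon$-close, and their complexity depends only on $N$, $m$ and $\epsilon$, not on the discount factor, the actions or the one-step maps.

We apply this to finite-state Markov decision processes with finitely many constraints on nested star-shaped risk measures, such as entropic risk, conditional value at risk, quantiles and almost sure bounds. If the data are definable in an o-minimal structure, the achievable sets converge as the discount factor tends to one, with no ergodic assumption, and the finite horizon sets have the same limit. The constrained values then converge for almost every vector of bounds. For semialgebraic data with rational coefficients, the limit set can be computed to any accuracy. An example shows that exceptional bounds exist, and that the limit can differ from the average cost value.

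**Key-words:** Constrained Markov decision processes. Risk measures. Vanishing discount. Semialgebraic approximation.

## 1 Introduction

Let $\mathbf{CP}_\alpha$, $0\le\alpha<1$, be a family of control problems on a finite state space, indexed by the discount factor. In each of them one cost is minimized while finitely many others are kept below given bounds. The costs are defined recursively and need not be expectations. Four questions arise:

- (i) Do the values of $\mathbf{CP}_\alpha$ converge as $\alpha\to1$?
- (ii) Can all the problems $\mathbf{CP}_\alpha$ be solved, to a given accuracy, with a fixed number of unknowns?
- (iii) Is the limit that of the finite horizon problems? Is it the value of the average cost problem?
- (iv) Does one policy, or at least one rule, serve for all $\alpha$ close to 1?

For expected costs and finitely many actions, Tidball and Altman [19] proved convergence to the average cost value, and robustness of policies, under a Slater condition and for any ergodic structure. Their proof starts from an answer to (ii). Every $\mathbf{CP}_\alpha$ is a linear program over one simplex, that of mixtures of stationary deterministic policies, and on this simplex the costs converge uniformly.

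This reduction is lost when a constraint limits a risk, for instance when a budget must be respected almost surely or an exponential moment is bounded. The achievable cost vectors then need not form a convex set. Almost optimal policies may have to count on the order of $1/(1-\alpha)$ stages. Even with three states, the value need not be a semialgebraic function of $\alpha$.

Our main result, Theorem 3.1, answers (ii) for costs in $[0,1]$ whose one-step maps are monotone, contracting and star-shaped. Up to an error $\epsilon$ in each cost, the achievable vectors form semialgebraic sets whose complexity depends only on $\epsilon$ and on the numbers of states and costs. These sets satisfy the Bellman inclusions exactly, so the error does not accumulate over time. The action set is arbitrary, and the model needs no algebraic structure. The bound is obtained by compactness and is not explicit.

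We then treat finite-state Markov Decision Processes (MDPs) with nested star-shaped risk measures and data definable in an o-minimal structure. The answer to (i) is positive for the achievable sets, and for the values at almost every vector of bounds. The limit equals the finite horizon limit. For the same bounds, when the limit value is finite, one definable rule with $\alpha$ as an input generates feasible and almost optimal policies. The stronger statements of [19] fail in this generality: a Slater condition does not ensure convergence, the limit need not be the average cost value, and no single policy need serve for all large $\alpha$. We obtain no rate of convergence.

We close with earlier work and the ideas that we borrow. For expected costs and finitely many actions, the constrained value is piecewise rational in $\alpha$ [3]. For a single nonlinear cost, convergence is obtained from definability of the value in [5, 6]; see [14] for robust MDPs. That argument fails under constraints, because the unknown of the Bellman equation becomes a set. Nested risk measures for MDPs were developed in [18], a risk budget is used as a state variable in [8], and star-shaped risk measures are studied in [7]. Subsolutions of set-valued Bellman equations are the self-generating sets of [1]. Smooth self-generating sets are used in [13] for repeated games, and in [15] for stochastic games whose limit set does not depend on the state. The polytopes of [17] approximate vector costs in repeated games, with a size bound that grows as $\alpha\to1$. The closest method is that of Ziliotto [23], who approximates absorbing games with incomplete information by semialgebraic games, uniformly in the discount factor, using martingales of beliefs. Our proof instead adapts Perron's method and Jensen's lemma from the theory of viscosity solutions [9].

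## 2 The model

Let $\mathbf X$ be a set of $N$ states, $\mathbf A$ a nonempty set of actions, and $m\ge1$ the number of costs. Inequalities between vectors are coordinatewise, and $v<w$ means strict inequality in every coordinate. A scalar is identified with the constant vector. We write $\mathbb I=[0,1]^m$, $|w|$ for the Euclidean norm, and $w\wedge1$ for the coordinatewise minimum.

A *system* consists of $\alpha\in[0,1)$ and maps
$$F^k:\mathbf X\times\mathbf A\times\mathbb R^{\mathbf X}\to\mathbb R,\qquad k=1,\dots,m.$$
Here $F^k(x,a,z)$ is the $k$th cost at $x$, when action $a$ is used and the $k$th cost from the next state $y$ onwards is $z(y)$. We require of each $\varphi=F^k(x,a,\cdot)$ that
$$z\le z'\ \Longrightarrow\ \varphi(z)\le\varphi(z'),\tag{1}$$
$$\varphi(z+c)\le\varphi(z)+\alpha c\qquad\text{for every scalar }c\ge0,\tag{2}$$
$$\varphi(0)\ge0,\tag{3}$$
$$\varphi(tz+1-t)\le t\varphi(z)+1-t\qquad\text{for every }t\in[0,1].\tag{4}$$
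Conditions (1)-(4) are called $(\mathbf H)$.

**Remark 2.1** Conditions (1) and (2) are the usual ones of abstract dynamic programming [10]. The number $\alpha$ is only an upper bound, so the costs may be discounted at different rates. Condition (4) is what we call star-shapedness. It implies $\varphi(1)\le1$, and it holds for every convex $\varphi$ with $\varphi(1)\le1$.

A *policy* $u$ assigns an action to every nonempty finite sequence of states. Randomization is covered by this definition, as explained in Section 4. Let $u_x$ be the policy $u_x(x_1,\dots,x_t)=u(x,x_1,\dots,x_t)$. By (1) and (2), each $F^k(x,a,\cdot)$ is an $\alpha$-contraction in the maximum norm. Hence
$$J^k(x,u)=F^k\big(x,u(x),(J^k(y,u_x))_{y\in\mathbf X}\big)$$
has a unique bounded solution, and $J=(J^1,\dots,J^m)$ takes values in $\mathbb I$. Define
$$R(x)=\{w\in\mathbb R^m:\ w\ge J(x,u)\text{ for some }u\},\qquad W(x)=\text{closure of }R(x).$$
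We call $W(x)$ the *achievable set*.

A *family* is a collection $Z=(Z(x))_{x\in\mathbf X}$ of subsets of $\mathbb R^m$. Set operations and inclusions between families are understood state by state. For $z=(z(y))_y$ with $z(y)\in\mathbb R^m$, let $F(x,a,z)$ be the vector with coordinates $F^k(x,a,(z_k(y))_y)$. The Bellman operator is
$$BZ(x)=\{w:\ w\ge F(x,a,z)\text{ for some }a\in\mathbf A\text{ and }z\in\textstyle\prod_yZ(y)\}.$$
It is monotone for inclusion.

A family is *regular* if each $Z(x)$ is the sum of $\mathbb R^m_+$ and a nonempty subset of $\mathbb I$. Equivalently, $Z(x)$ is an upper set, $1\in Z(x)\subset\mathbb R^m_+$, and $w\in Z(x)$ implies $w\wedge1\in Z(x)$. Unions, intersections and closures of regular families are regular. If $Z$ is regular, then $BZ=B(Z\cap\mathbb I)$ is regular. For regular families put, as in [17],
$$e(Z,Z')=\inf\{\epsilon\ge0:\ Z+\epsilon\subset Z'\},\qquad\Delta(Z,Z')=\max\{e(Z,Z'),e(Z',Z)\}.$$
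Then $\Delta$ is the Hausdorff distance for the maximum norm, maximized over the states. The closed regular families form a compact metric space under $\Delta$. The function $e$ satisfies the triangle inequality, and (2) gives
$$e(BZ,BZ')\le\alpha\,e(Z,Z').\tag{5}$$

## 3 Key theorems for uniform approximation

A subset of $\mathbb R^m$ has *complexity at most $\nu$* if it is a Boolean combination of at most $\nu$ sets, each given by one polynomial inequality of degree at most $\nu$. A family has complexity at most $\nu$ if all its members do. By the Tarski-Seidenberg theorem [4], a fixed first-order construction, applied to sets of bounded complexity, yields sets of bounded complexity.

The first theorem concerns a single, arbitrary system.

**Theorem 3.1** *For all $N$, $m$ and $\epsilon>0$ there is $\nu=\nu(N,m,\epsilon)$ with the following property. For every system with $N$ states and $m$ costs that satisfies $(\mathbf H)$, there are regular families $Z^-\subset W\subset Z^+$, of complexity at most $\nu$, such that*
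$$Z^-\subset BZ^-,\qquad BZ^+\subset Z^+,\qquad Z^++\epsilon\subset Z^-.\tag{6}$$

The second theorem concerns systems with a parameter. *Definable* means definable in a fixed o-minimal expansion of the real field. The semialgebraic sets form such a structure, and so do the sets defined with polynomials and the exponential function [21]. We use three facts [11]:

- First-order formulas in definable sets describe definable sets.
- A bounded definable function on an interval has one-sided limits.
- A definable set-valued map with nonempty values has a definable selection.

**Theorem 3.2** *Let $F_\tau$, $\tau\in\mathcal T$, be systems with the same $\mathbf X$, $\mathbf A$ and $m$, each satisfying $(\mathbf H)$ with its own $\alpha$. Assume that $\mathcal T$, $\mathbf A$ and the maps $(\tau,a,z)\mapsto F^k_\tau(x,a,z)$ are definable. Then:*

*i) For every $\epsilon>0$ there are regular families $\hat Z_\tau$, definable jointly in $\tau$, with $\hat Z_\tau\subset B_\tau\hat Z_\tau$ and $\Delta(\hat Z_\tau,W_\tau)\le\epsilon$ for all $\tau\in\mathcal T$.*

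*ii) If $\mathcal T=(0,1)$, then $W_\tau$ converges as $\tau\to1$.*

*iii) If the data are semialgebraic with rational coefficients, an algorithm computes, from the data and a rational $\epsilon>0$, a quantifier-free formula for $\hat Z_\tau$. In case ii) it also computes a semialgebraic family within $\epsilon$ of the limit.*

Definability cannot be omitted from ii), even for $m=1$: the game of [20] satisfies $(\mathbf H)$ after normalization, and its discounted value diverges.

The plan of the proof is as follows. Condition (4) allows each cost to be rescaled separately. If an approximation is not yet accurate, a rescaled copy of $W$ touches its boundary at a single point, and one quadric separates the two sets in all the states where they touch. Sliding the copy along this quadric produces a patch of bounded complexity that improves the approximation.

### 3.1 Auxiliary properties

**Lemma 3.1** *Assume $(\mathbf H)$. Then:*

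*i) $BW\subset W$, and $W+\eta\subset BW$ for every $\eta>0$.*

*ii) If $Z$ is regular and $Z\subset BZ$, then $Z\subset R$.*

*iii) If $Z$ is regular and $BZ\subset Z$, then $e(W,Z)=0$.*

**Proof.** Continuation policies can be chosen separately for each next state, so $R=BR$. Part i) follows from the continuity of $F$ in $z$ and from $W+\eta\subset R$.

For ii), fix for every $x$ and $w\in Z(x)$ an action $a$ and vectors $z(y)\in Z(y)$ with $F(x,a,z)\le w$. Let $u^{x,w}$ be the policy that keeps $w$ in memory, plays $a$, replaces $w$ by $z(y)$ when the next state is $y$, and continues in the same way. Let $s$ be the supremum of $(J^k(x,u^{x,w})-w_k)^+$ over $k$, $x$ and $w$. By (1) and (2), $s\le\alpha s$. Hence $s=0$.

For iii), (5) gives $e(R,Z)\le e(BR,BZ)\le\alpha\,e(R,Z)$. ■

A *diagonal map* is a map $w\mapsto(t_kw_k+c_k)_k$ with all $t_k>0$. It acts on a family by acting in the same way on every member. A diagonal map $\Lambda$ is *admissible* if all $t_k<1$ and $\Lambda1>1$. The admissible maps form an open set of diagonal maps.

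**Lemma 3.2** *Assume $(\mathbf H)$ and let $\Lambda$ be admissible. Then:*

*i) $\Lambda(W\cap\mathbb I)\subset B(\Lambda(W\cap\mathbb I))$.*

*ii) If a family $Z$ satisfies $\Lambda Z\subset W$, then $\Lambda(BZ)\subset\operatorname{int}W$.*

**Proof.** Write $(\Lambda w)_k=t_kw_k+1-t_k+\delta_k$, where $\delta>0$. By (2) and (4),
$$F(x,a,\Lambda z)\le\Lambda F(x,a,z)-(1-\alpha)\delta.\tag{7}$$
Let $w\in W(x)$ and $0<\eta\le(1-\alpha)\min_k\delta_k$. By Lemma 3.1 i), $w+\eta\ge F(x,a,z)$ for some $a$ and some $z(y)\in W(y)\cap\mathbb I$. Then (7) gives $F(x,a,\Lambda z)\le\Lambda w$, which proves i).

For ii), let $w\ge F(x,a,z)$ with $z(y)\in Z(y)$. Then $\Lambda w>F(x,a,\Lambda z)$ by (7), and the right side belongs to the upper set $W(x)$. ■

The next two lemmas are purely geometric.

**Definition 3.1** Two closed families $Y$ and $Y'$ have a *simple contact* at $b\in\mathbb R^m$ if the following two conditions hold.

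- $Y(x)\cap Y'(x)\subset\{b\}$ for all $x$, and the set $\mathbf X^*=\{x:\ b\in Y(x)\cap Y'(x)\}$ is nonempty.
- There are $\kappa,r>0$ and a polynomial $Q$ of degree at most two, none of whose first partial derivatives vanishes at $b$, such that for $x\in\mathbf X^*$ and $|w-b|\le r$,
$$w\in Y(x)\Longrightarrow Q(w)\ge\kappa|w-b|^2,\qquad w\in Y'(x)\Longrightarrow Q(w)\le-\kappa|w-b|^2.\tag{8}$$

In particular $Q(b)=0$. It is essential that $Q$ does not depend on $x$. The notion is symmetric in $Y$ and $Y'$, and it is preserved by diagonal maps.

**Lemma 3.3** *Let $G$ and $G'$ be closed regular families with $G\not\subset G'$. Assume that*
$$w\in G(x),\ \max_kw_k\ge1\ \Longrightarrow\ w\in G'(x).\tag{9}$$
*Then there are an admissible $\Lambda$ and $\bar p\in[0,1)^m$ such that $\Lambda G$ and $L=\mathbb R^m\setminus\operatorname{int}G'$ have a simple contact at $\Lambda\bar p$.*

**Proof.** *Step 1: an auxiliary function.* Each $L(x)$ is a closed lower set. We claim that
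$$p\in G(x),\quad q\in L(x),\quad p<q\quad\Longrightarrow\quad q\le1.\tag{10}$$
Indeed, suppose $q_k>1$, and replace $p_k$ by $\max(p_k,1)$. The new point lies in $G'(x)$ by (9) and is strictly below $q$. Thus $q\in\operatorname{int}G'(x)$, a contradiction. Pairs as in (10) exist: take $p\in G(x)\setminus G'(x)$ and $q=p+\eta$ with $\eta$ small.

For $\xi\in\mathbb I$ define, with $\sup\emptyset=-\infty$,
$$f_x(\xi)=\sup\Big\{\sum_k\log(\xi_k-p_k):\ p\in G(x),\ p<\xi\Big\},$$
$$g_x(\xi)=\sup\Big\{\sum_k\log(q_k-\xi_k):\ q\in L(x),\ \xi<q\le1\Big\},$$
$$\Theta(\xi)=\max_x\,[f_x(\xi)+g_x(\xi)]+|\xi|^2/20.$$
The function $\exp f_x$ is the maximum of $\prod_k(\xi_k-p_k)^+$ over the compact set $G(x)\cap\mathbb I$, so it is continuous. Likewise $\exp g_x$ is continuous. Hence $\exp\Theta$ is continuous on $\mathbb I$, and $\Theta$ is finite exactly on a nonempty open set $\Omega\subset(0,1)^m$.

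Call a function *semiconvex* if, near each point, it becomes convex when $c|\xi|^2$ is added for some $c$. All factors in the products above are at most 1. So, near an interior point of $\mathbb I$ where $f_x$ is finite, the factors of the maximizing products are bounded away from zero. There $f_x$ is a supremum of smooth functions with uniformly bounded Hessians, hence semiconvex. The same holds for $g_x$, and therefore for $\Theta$ on $\Omega$.

*Step 2: choice of a maximum point.* This step is a form of Jensen's lemma [9, Lemma A.3]. Let $S$ be the set of points that maximize $\Theta(\xi)+\ell\cdot\xi$ over $\mathbb I$ for some $\ell\in[0,1/20]^m$. It is a compact subset of $\Omega$. We show that it has positive Lebesgue measure.

Take an open ball on which $\Theta+c|\xi|^2$ is convex. Let $\xi_1,\xi_2\in S$ lie in this ball, with associated vectors $\ell_1,\ell_2$. Put $\psi_i(\xi)=\Theta(\xi_i)-\ell_i\cdot(\xi-\xi_i)$. On the ball,
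$$\psi_i(\xi)-c|\xi-\xi_i|^2\le\Theta(\xi)\le\psi_i(\xi).$$
The right inequality is maximality. It forces every subgradient of $\Theta+c|\cdot-\xi_i|^2$ at $\xi_i$ to equal $-\ell_i$. This gives the left inequality, and shows that $\xi_i$ determines $\ell_i$.

If $\xi_1$ and $\xi_2$ are near the center of the ball, then $|\psi_1-\psi_2|\le4c|\xi_1-\xi_2|^2$ at all points within distance $|\xi_1-\xi_2|$ of $\xi_1$. Hence $|\ell_1-\ell_2|\le4c|\xi_1-\xi_2|$. A locally Lipschitz map thus takes $S$ onto a cube, and $S$ has positive measure.

By Alexandrov's theorem [9, Theorem A.2], a semiconvex function has a second order Taylor expansion at almost every point. Also, almost every point of each set $\{f_x=f_{x'}\}$ or $\{g_x=g_{x'}\}$ is a density point of that set. A polynomial of degree at most two that is $o(|h|^2)$ along a set of density one at the origin is zero. We can therefore choose $\bar\xi\in S$ with the following properties:

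- Every $f_x$ and $g_x$ that is finite at $\bar\xi$ has a second order expansion there.
- Two functions $f_x,f_{x'}$ with the same finite value at $\bar\xi$ have the same expansion, and likewise for $g_x,g_{x'}$.

*Step 3: the map $\Lambda$.* Let $\ell$ correspond to $\bar\xi$. Let $\bar x$ attain the maximum in $\Theta(\bar\xi)$, and let $\bar p,\bar q$ attain $f_{\bar x}(\bar\xi)$ and $g_{\bar x}(\bar\xi)$. Then $0\le\bar p<\bar\xi<\bar q\le1$. By (10), the triple $(\bar p,\bar\xi,\bar q)$ maximizes
$$\Phi(p,\xi,q)=\sum_k\log(\xi_k-p_k)+\sum_k\log(q_k-\xi_k)+|\xi|^2/20+\ell\cdot\xi$$
over all $p<\xi<q$ such that $p\in G(x)$ and $q\in L(x)$ for some $x$.

Put $\gamma=\bar\xi/10+\ell$, so that $0<\gamma_k\le3/20$. Define $\Lambda$ by
$$\Lambda(\bar p+h)_k=\bar\xi_k+h_k+(\bar q_k-\bar\xi_k)(1-\gamma_kh_k).\tag{11}$$
Its slopes lie in $(0,1)$, and $\Lambda\bar p=\bar q$. If all $|h_k|\le1$, then
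$$\bar p+h<\bar\xi+h<\Lambda(\bar p+h).$$
Taking $h=1-\bar p$ shows that $\Lambda$ is admissible. Since $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, we also have, when all $|h_k|\le1$,
$$\sum_k\log(1-\gamma_kh_k)\ge-\gamma\cdot h-|h|^2/40.\tag{12}$$

Suppose that $p=\bar p+h\in G(x)\cap\mathbb I$ and $\Lambda p\in L(x)$. By (11) and (12),
$$\Phi(p,\bar\xi+h,\Lambda p)\ge\Phi(\bar p,\bar\xi,\bar q)+|h|^2/40,$$
so $p=\bar p$. For a general $p\in G(x)$ with $\Lambda p\in L(x)$, this argument applies to $p\wedge1$, because $L(x)$ is a lower set. It gives $p\wedge1=\bar p<1$, and again $p=\bar p$. The first condition of Definition 3.1 therefore holds, with
$$\mathbf X^*=\{x:\ \bar p\in G(x),\ \bar q\in L(x)\}\ni\bar x.$$

*Step 4: the polynomial $Q$.* Let $x\in\mathbf X^*$. Then $f_x(\bar\xi)\ge f_{\bar x}(\bar\xi)$ and $g_x(\bar\xi)\ge g_{\bar x}(\bar\xi)$. Both are equalities, by the choice of $\bar x$. By Step 2 there are polynomials $\hat f,\hat g$ of degree at most two, independent of $x\in\mathbf X^*$, such that
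$$f_x(\bar\xi+h)=f_x(\bar\xi)+\hat f(h)+o(|h|^2),\qquad g_x(\bar\xi+h)=g_x(\bar\xi)+\hat g(h)+o(|h|^2).$$
The function $\sum_k\log(\xi_k-\bar p_k)$ touches $f_x$ from below at $\bar\xi$. Hence $\partial_k\hat f(0)=1/(\bar\xi_k-\bar p_k)>0$. The first and second order conditions for the maximum at $\bar\xi$ give
$$\hat f(h)+\hat g(h)+\gamma\cdot h+|h|^2/20\le0.\tag{13}$$

Let $h$ be small. If $\bar p+h\in G(x)$, then $f_x(\bar\xi+h)\ge f_x(\bar\xi)$, so
$$\hat f(h)\ge-o(|h|^2).$$
If $\Lambda(\bar p+h)\in L(x)$, then this point is strictly above $\bar p$, so it is at most 1 by (10). It can therefore be used in the definition of $g_x(\bar\xi+h)$. By (11) and (12), $\hat g(h)\ge-\gamma\cdot h-|h|^2/40-o(|h|^2)$. With (13) this yields
$$\hat f(h)\le-|h|^2/40+o(|h|^2).$$
Thus the polynomial defined by $Q(\Lambda(\bar p+h))=\hat f(h)+|h|^2/80$ satisfies (8) for small $\kappa$ and $r$. ■

**Lemma 3.4** *Let $Y$ and $Y'$ have a simple contact at $b$. Let $Y_n$ be closed families, contained in one ball, such that:*

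*(a) every limit of points $w_j\in Y_{n_j}(x)$, with $n_j\to\infty$, belongs to $Y(x)$;*

*(b) the distance from $b$ to $Y_n(x)$ tends to zero for $x\in\mathbf X^*$.*

*Let $\mathcal N$ be a neighborhood of the identity among the diagonal maps, and let $s>0$ be small enough. Then there are a compact family $E$ disjoint from $Y'$, a neighborhood $\mathcal O$ of $b$, and families $P_n$ of bounded complexity, such that for all large $n$:*

*i) $P_n$ is contained in $\{|w-b|\le s\}$, and $\mathcal O\subset P_n(x)$ for $x\in\mathbf X^*$;*

*ii) for every $x$ and $w\in P_n(x)$ there is $M\in\mathcal N$ with $w\in MY_n(x)$ and $MY_n\subset P_n\cup E$.*

**Proof.** Take $b$ as the origin. Call $v\in Y_n(y)$ *near* if $y\in\mathbf X^*$ and $|v|<r/2$, and *far* otherwise. By (a) and the first condition of Definition 3.1, there is $\eta\in(0,r/2)$ such that, for large $n$, every far point of $Y_n(y)$ is at distance at least $2\eta$ from $Y'(y)$.

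Put $\tilde Q(w)=Q(w)+\frac\kappa2|w|^2$, and let $\Sigma$ be half the Hessian of $Q$. For $|w|,|w^0|\le s$ consider the map
$$Mv=w+D(v-w^0),\qquad D=\operatorname{diag}\big(\partial_kQ(w^0)/\partial_k\tilde Q(w)\big).\tag{14}$$
It is the identity when $w=w^0=0$. So, if $s<r$ is small, every such $M$ belongs to $\mathcal N$, moves the points of all the $Y_n$ by at most $\eta$, and makes $D(\Sigma+\frac\kappa2\mathrm{Id})D-\Sigma$ positive semidefinite. Expand $\tilde Q$ at $w$ and $Q$ at $w^0$. The linear terms agree by the choice of $D$, and we obtain
$$\tilde Q(Mv)-\tilde Q(w)\ge Q(v)-Q(w^0)\qquad\text{for all }v.\tag{15}$$

For $x\in\mathbf X^*$, let $w_n(x)$ minimize $Q$ on $Y_n(x)\cap\{|v|\le r\}$, and let $\mu_n(x)$ be the minimum. By (a) and (b), every limit point of $w_n(x)$ lies in $Y(x)$ and has $Q\le0$. By (8), $w_n(x)\to0$ and $\mu_n(x)\to0$. Put $\theta=\kappa s^2/8$ and
$$P_n(x)=\{w:\ |w|\le s,\ \tilde Q(w)\ge\mu_n(x)-2\theta\}\qquad(x\in\mathbf X^*),$$
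with $P_n(x)=\emptyset$ for the other states. For large $n$ we have $|w_n(x)|\le s$ and $|\mu_n(x)|\le\theta$. This proves i).

Given $w\in P_n(x)$, take $M$ from (14) with $w^0=w_n(x)$. Then $w=Mw^0\in MY_n(x)$. Let $v\in Y_n(y)$.

If $v$ is far, then $Mv$ lies in a fixed closed ball, at distance at least $\eta$ from $Y'(y)$. Such points form a compact set disjoint from $Y'(y)$.

If $v$ is near, then $|Mv|\le r$, and (15) gives
$$\tilde Q(Mv)\ge(\mu_n(x)-2\theta)+\mu_n(y)-\mu_n(x)=\mu_n(y)-2\theta.$$
So $Mv$ belongs to $P_n(y)$ or to the compact set $\{s\le|v'|\le r,\ \tilde Q(v')\ge-3\theta\}$. The latter is disjoint from $Y'(y)$, because (8) gives $\tilde Q\le-4\theta$ on the part of $Y'(y)$ in this annulus.

Let $E(y)$ be the first compact set, together with the second when $y\in\mathbf X^*$. It does not depend on $n$ or $w$, and ii) holds. ■

### 3.2 Proof of the main result

Consider a sequence of systems that satisfy $(\mathbf H)$, with the same $\mathbf X$ and $m$. Their action sets and discount factors are arbitrary. Denote their operators by $B_n$ and their achievable sets by $W_n$. Assume that $W_n$ converges to a closed regular family $W_\infty$.

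A sequence $(Z_n)$ of regular families of bounded complexity is an *inner certificate* if $Z_n\subset B_nZ_n$ for all large $n$. It is an *outer certificate* if $B_nZ_n\subset Z_n$ for all large $n$. The constant sequence $1+\mathbb R^m_+$ is an inner certificate, and the constant sequence $\mathbb R^m_+$ is an outer one. Inner certificates are stable under finite unions, and outer certificates under finite intersections.

A point is *accepted* at $x$ if, for some inner certificate, it lies in $Z_n(x)$ for all large $n$. It is *rejected* at $x$ if, for some outer certificate, it lies outside $Z_n(x)$ for all large $n$. The accepted points form a regular family, and so do the points that are not rejected. Let $\mathrm{Acc}(x)$ and $\mathrm{Rej}(x)$ be the interiors of the sets of accepted and of rejected points.

**Remark 3.1** Each point of $\mathrm{Acc}(x)$ is strictly above an accepted point. By a finite covering, a compact family $E\subset\mathrm{Acc}$ is contained in a single inner certificate for all large $n$. In the same way, a compact family $E\subset\mathrm{Rej}$ is disjoint from a single outer certificate for all large $n$.

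**Proposition 3.1** *We have $\operatorname{int}W_\infty\subset\mathrm{Acc}$ and $\mathbb R^m\setminus W_\infty\subset\mathrm{Rej}$.*

**Proof.** We use induction on $m$. Let $G^-$ be the closure of the family of accepted points, and let $G^+=\mathbb R^m\setminus\mathrm{Rej}$. Both are closed and regular. An upper set has the same interior as its closure, so $\operatorname{int}G^-=\mathrm{Acc}$. It suffices to prove $W_\infty\subset G^-$ and $G^+\subset W_\infty$.

*Step 1: both inclusions hold at points $w$ with some $w_k\ge1$.* For $m=1$, such a point belongs to every regular set. For $m>1$, delete the $k$th cost, and let $\pi$ be the projection that deletes the $k$th coordinate. The reduced systems have achievable sets $\pi W_n$, which converge to $\pi W_\infty$. By regularity, $w\in W_\infty(x)$ if and only if $\pi w\in\pi W_\infty(x)$.

If $w\in W_\infty(x)$ and $\eta>0$, the induction hypothesis gives an inner certificate $(Z_n)$ that accepts $\pi w+\eta$. Its product with $[1,\infty)$ in coordinate $k$ is an inner certificate that accepts $w+\eta$. Hence $w\in G^-(x)$.

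If $w\notin W_\infty(x)$, some outer certificate $(Z_n)$ rejects $\pi w+\eta$, for a small $\eta>0$. Its product with $[0,\infty)$ is an outer certificate that rejects $w+\eta$. Hence $w\notin G^+(x)$.

Thus (9) holds for both pairs $(W_\infty,G^-)$ and $(G^+,W_\infty)$.

*Step 2: $W_\infty\subset G^-$.* Suppose not. By Lemma 3.3, the families $Y=\Lambda W_\infty$ and $Y'=\mathbb R^m\setminus\mathrm{Acc}$ have a simple contact at a point $b=\Lambda\bar p>0$. The families $Y_n=\Lambda(W_n\cap\mathbb I)$ satisfy (a) and (b) of Lemma 3.4. Apply that lemma with $s$ so small that $P_n\subset\mathbb R^m_+$, and with $\mathcal N$ so small that $M\Lambda$ is admissible for all $M\in\mathcal N$.

By Lemma 3.2 i), $MY_n\subset B_n(MY_n)$ for $M\in\mathcal N$. Lemma 3.4 ii) then gives
$$P_n\subset B_n(P_n\cup E).$$
Since $E\subset\mathrm{Acc}$, there is an inner certificate $(Z_n)$ that contains $E$. Let
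$$Z'_n=Z_n\cup\big((P_n\wedge1)+\mathbb R^m_+\big).$$
This is the smallest regular family containing $Z_n\cup P_n$, and it has bounded complexity. The regular family $B_nZ'_n$ contains $Z_n\cup P_n$, so it contains $Z'_n$. Hence $(Z'_n)$ is an inner certificate. It accepts a neighborhood of $b$ at each $x\in\mathbf X^*$, which contradicts $b\in Y'(x)$.

*Step 3: $G^+\subset W_\infty$.* Suppose not. Apply Lemma 3.3, and transform the contact by $\Lambda^{-1}$. The families
$$Y=\Lambda^{-1}(\mathbb R^m\setminus\operatorname{int}W_\infty),\qquad Y'=G^+$$
then have a simple contact at $\bar p\in[0,1)^m$. Put
$$Y_n=\Lambda^{-1}(\mathbb R^m\setminus\operatorname{int}W_n)\cap[-1,2]^m.$$
Every interior point of $W_\infty(x)$ has a neighborhood that lies in $W_n(x)$ for large $n$, so (a) holds. For $x\in\mathbf X^*$ and $\eta>0$, the point $\Lambda\bar p-\eta$ is outside $W_\infty(x)$, hence outside $W_n(x)$ for large $n$. So (b) holds.

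Apply Lemma 3.4 with $s$ so small that all points of $P_n$ are strictly below 1. Take $\mathcal N$ so small that, for $M\in\mathcal N$, the map $\Lambda M^{-1}$ is admissible and $M^{-1}\mathbb I\subset[-1,2]^m$. Since $E\subset\mathrm{Rej}$, there is an outer certificate $(Z_n)$ disjoint from $E$. Let
$$Z'_n=Z_n\setminus(P_n-\mathbb R^m_+).$$
This family has bounded complexity. It is regular, because the set removed is a lower set of points strictly below 1.

Let $w\in P_n(x)$, take $M$ from Lemma 3.4 ii), and put $\Lambda'=\Lambda M^{-1}$. The family $Z'_n\cap\mathbb I$ is disjoint from $P_n\cup E$, hence from $MY_n$. Therefore $\Lambda'(Z'_n\cap\mathbb I)\subset W_n$, and Lemma 3.2 ii) gives
$$\Lambda'(B_nZ'_n)\subset\operatorname{int}W_n.$$
On the other hand, $w\in MY_n(x)$ implies $\Lambda'w\notin\operatorname{int}W_n(x)$. So $w\notin B_nZ'_n(x)$.

Thus $B_nZ'_n$ is disjoint from $P_n$. Its members are upper sets, so it is also disjoint from $P_n-\mathbb R^m_+$. Moreover $B_nZ'_n\subset B_nZ_n\subset Z_n$. Hence $(Z'_n)$ is an outer certificate. It rejects a neighborhood of $\bar p$ at each $x\in\mathbf X^*$, which contradicts $\bar p\in G^+(x)$. ■

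**Proof of Theorem 3.1:** Suppose that the statement fails for some $N$, $m$ and $\epsilon$. For each $n$ choose a system for which complexity $n$ does not suffice. After passing to a subsequence, $W_n\to W_\infty$. Consider the compact families
$$E^-=(W_\infty\cap\mathbb I)+\epsilon/3,\qquad E^+(x)=\{w\in\mathbb I:\ w+\epsilon/3\notin\operatorname{int}W_\infty(x)\}.$$
The first lies in $\operatorname{int}W_\infty$, and the second is disjoint from $W_\infty$. By Proposition 3.1 and Remark 3.1, there are an inner certificate $(Z_n^-)$ containing $E^-$ and an outer certificate $(Z_n^+)$ disjoint from $E^+$. By regularity, for large $n$,
$$Z_n^++\epsilon/3\subset W_\infty,\qquad W_\infty+\epsilon/3\subset Z_n^-.$$
Replace $Z_n^+$ by its closure. It remains an outer certificate, since the one-step maps are continuous in $z$. The pair $Z_n^-,Z_n^+$ now satisfies (6), and Lemma 3.1 gives $Z_n^-\subset W_n\subset Z_n^+$. Its complexity is bounded independently of $n$, which contradicts the choice of the systems. ■

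### 3.3 The case where the system depends on a parameter

**Proof of Theorem 3.2:** i) Take $\nu$ from Theorem 3.1. Families of complexity at most $\nu$ are described by finitely many Boolean patterns and finitely many real coefficients. Regularity and the inclusions (6) are first-order conditions on these coefficients and on $\tau$.

Let $\hat Z_\tau$ be the union of all regular $Z$ of complexity at most $\nu$ with $Z\subset B_\tau Z$. It is regular and definable jointly in $\tau$, and $\hat Z_\tau\subset B_\tau\hat Z_\tau$. By Lemma 3.1 ii), $\hat Z_\tau\subset W_\tau$. By (6) and Lemma 3.1 iii), $e(W_\tau,\hat Z_\tau)\le\epsilon$.

ii) Measure distances in the maximum norm, and fix $x$ and $w$. The function $\tau\mapsto\operatorname{dist}(w,\hat Z_\tau(x))$ is bounded and definable, so it has a limit at 1. It is within $\epsilon$ of $\operatorname{dist}(w,W_\tau(x))$. Since $\epsilon$ is arbitrary, the latter also has a limit. All limit points of $W_\tau$ therefore have the same distance functions, and so they coincide. Convergence follows by compactness.

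iii) The first-order theory of the real field is decidable and has effective quantifier elimination [4]. For $\nu=1,2,\dots$, decide whether for every $\tau$ there are regular families of complexity at most $\nu$ that satisfy (6). By Theorem 3.1 this search stops. The proof of i) applies to the $\nu$ found, and quantifier elimination gives a formula for $\hat Z_\tau$.

In case ii), the closures of $\hat Z_\tau$ converge by the argument above. Their limit is within $\epsilon$ of $\lim W_\tau$. It is described by the first-order condition $\operatorname{dist}(w,\hat Z_\tau(x))\to0$, so it too can be computed. ■

## 4 Risk-constrained MDPs: the convergence in the discount factor

We now specialize to nested risk measures. There are $m=K+1$ costs, numbered $k=0,\dots,K$. Cost 0 is minimized and the others are constrained. For each $k$ we are given immediate costs $d^k(x,a,y)\in[0,1]$ and risk maps $\rho^k(x,a,\cdot):\mathbb R^{\mathbf X}\to\mathbb R$. Each of these maps is a *star-shaped risk measure* [7]. This means that it is monotone and satisfies
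$$\rho(0)=0,\qquad\rho(z+c)=\rho(z)+c\quad(c\in\mathbb R),\qquad\rho(tz)\le t\rho(z)\quad(0\le t\le1).\tag{16}$$
Given $\rho(0)=0$, the last condition holds whenever $\rho$ is convex or positively homogeneous.

Write $a=u(x)$. The discounted and the $T$-stage costs are defined, as in [18], by
$$S^k_\alpha(x,u)=\rho^k\Big(x,a,\big(d^k(x,a,y)+\alpha S^k_\alpha(y,u_x)\big)_y\Big),$$
$$\overline S^k_T(x,u)=\rho^k\Big(x,a,\big(d^k(x,a,y)+\overline S^k_{T-1}(y,u_x)\big)_y\Big),\qquad\overline S^k_0=0.$$
We normalize them as $J_\alpha=(1-\alpha)S_\alpha$ and $\overline J_T=\overline S_T/T$. Let $W_\alpha$ be the family of achievable sets for $J_\alpha$. Let $\overline W_T(x)$ be the set of vectors $w\ge\overline J_T(x,u)$, as $u$ ranges over all policies. For $V\in\mathbb R^K$, the value of $\mathbf{CP}_\alpha$ is
$$C_\alpha(x,V)=\inf\{J^0_\alpha(x,u):\ J^k_\alpha(x,u)\le V^k,\ k=1,\dots,K\},$$
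with $\inf\emptyset=\infty$. The $T$-stage value $\overline C_T(x,V)$ is defined in the same way.

**Remark 4.1** Consider an MDP with finitely many states $s$ and actions $i$, and transition probabilities $\mathcal P_{sis'}$. Let an element of $\mathbf X$ record the last action and the current state, and let $\mathbf A$ be the simplex of mixed actions. The next element $(i,s')$ has probability $a_i\mathcal P_{sis'}$. Our policies then represent all randomized history-dependent policies of the MDP. Under this one-step law, each cost may use any of the following risk maps.

- The expectation, the maximum over the support, a quantile, or the conditional value at risk. These are positively homogeneous and semialgebraic.
- The entropic risk $\gamma^{-1}\log E\,e^{\gamma z}$, with $\gamma>0$. It is convex and definable with the exponential function.

With the expectation or the maximum, the nested cost is the expectation or the essential supremum of the total cost. With the entropic risk, $\overline S_T$ is the criterion $\gamma^{-1}\log E\exp(\gamma\sum_{t\le T}d_t)$ of [16], where $d_t$ is the cost at stage $t$. The theorem below thus covers every finite MDP with any combination of these criteria.

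**Theorem 4.1** *(Convergence of the sets and values) Assume that the risk maps are star-shaped risk measures, and that $\mathbf A$, the costs $d^k$ and the maps $(a,z)\mapsto\rho^k(x,a,z)$ are definable. Then:*

*i) There is a closed regular family $W_*$ such that*
$$\lim_{\alpha\to1}\Delta(W_\alpha,W_*)=\lim_{T\to\infty}\Delta(\overline W_T,W_*)=0.$$
*For semialgebraic data with rational coefficients, $W_*$ can be computed to any accuracy.*

*ii) Let $C_*(x,V)=\inf\{c:\ (c,V)\in W_*(x)\}$. Then*
$$\lim_{\alpha\to1}C_\alpha(x,V)=\lim_{T\to\infty}\overline C_T(x,V)=C_*(x,V)$$
*at every $V$ such that*
$$\lim_{\eta\downarrow0}C_*(x,V-\eta)=C_*(x,V).\tag{17}$$
*Condition (17) holds for Lebesgue almost every $V$.*

*iii) Condition (17) also holds at $V$ if there is $\eta>0$ such that, for all $\alpha$ close to 1, the set $W_\alpha(x)$ is convex and $C_\alpha(x,V-\eta)<\infty$.*

The proof is given in the next section, together with the results on policies.

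**Remark 4.2** Theorem 3.2 also gives convergence of the discounted achievable sets along any definable path of such data. The transition probabilities and risk parameters may vary with $\alpha$, as in singular perturbation problems [2]. Each cost may also have its own discount factor, as in [12], and these factors may tend to one at different speeds.

## 5 Convergence of the values and construction of policies

We first place the model within Section 2. Dropping $k$, $x$ and $a$ from the notation, $J_\alpha$ is generated by
$$F_\alpha(z)=(1-\alpha)\,\rho\Big(d+\frac{\alpha z}{1-\alpha}\Big).$$
Let $B_\alpha$ be the corresponding operator. With $\alpha_T=1-1/T$, we have $\overline W_T=B_{\alpha_T}\overline W_{T-1}$ for $T\ge2$.

**Lemma 5.1** *The maps $F_\alpha$ satisfy $(\mathbf H)$. If $\beta\le\alpha$ and $Z$ is regular, then $e(B_\alpha Z,B_\beta Z)\le\alpha-\beta$.*

**Proof.** Conditions (1)-(3) follow from monotonicity and (16). Put $\zeta=\alpha z/(1-\alpha)$. Since $d+t\zeta\le t(d+\zeta)+1-t$, we get
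$$F_\alpha(tz)\le tF_\alpha(z)+(1-\alpha)(1-t).$$
Adding $\alpha(1-t)$ to both sides gives (4).

For $z\in[0,1]^{\mathbf X}$, put $v_\alpha=(1-\alpha)d+\alpha z$. Then $v_\beta\le v_\alpha+\alpha-\beta$. Using (16), with $t=(1-\alpha)/(1-\beta)$ in the second inequality, we obtain
$$F_\beta(z)\le(1-\beta)\,\rho\Big(\frac{v_\alpha}{1-\beta}\Big)+\alpha-\beta\le F_\alpha(z)+\alpha-\beta.$$
This proves the second assertion, because $B_\alpha Z=B_\alpha(Z\cap\mathbb I)$. ■

A *rule* maps $(\alpha,x,w)$, where $w\in\mathbb R^{K+1}$ is a vector of budgets, to an action and to a new vector of budgets for each next state. Given $\alpha$ and an initial vector, it generates a policy, as in the proof of Lemma 3.1. For the average cost problem, let $W_{ea}(x)$ be the closure of the set of $w$ such that some policy satisfies $\limsup_T\overline J^k_T(x,u)\le w_k$ for all $k$.

**Theorem 5.1** *(Policies and the average cost) Under the assumptions of Theorem 4.1:*

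*i) Let $V$ satisfy (17) with $C_*(x,V)<\infty$, and let $\epsilon>0$. There are one definable rule and one initial vector that generate a feasible $\epsilon$-optimal policy for $\mathbf{CP}_\alpha$, for every $\alpha$ close to 1.*

*ii) We have $\bigcap_yW_*(y)\subset W_{ea}(x)\subset W_*(x)$. In particular, $W_{ea}=W_*$ if $W_*(x)$ does not depend on $x$.*

**Proof of Theorem 4.1:** i) By Lemma 5.1, Theorem 3.2 applies with $\tau=\alpha$. It gives the limit $W_*$ of $W_\alpha$ and its computability.

For the finite horizon we adapt the block argument of [22]; the one-sided estimate of Lemma 5.1 is enough. Let $1\le n<T\le n'$. Since $\Delta(W_\alpha,B_\alpha W_\alpha)=0$, Lemma 5.1 and (5) give
$$e(W_{\alpha_{n'}},\overline W_T)\le\alpha_T\,e(W_{\alpha_{n'}},\overline W_{T-1})+\frac1T-\frac1{n'},$$
$$e(\overline W_T,W_{\alpha_n})\le\alpha_T\,e(\overline W_{T-1},W_{\alpha_n})+\frac1n-\frac1T.$$
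Multiply by $T$ and sum over $T=n+1,\dots,n'$. The sums telescope, and each error term is at most $(n'-n)/n$. Writing $\delta_T=\Delta(\overline W_T,W_*)\le1$, we get
$$\delta_{n'}\le\frac n{n'}\,\delta_n+\frac{(n'-n)^2}{nn'}+2\max\{\Delta(W_{\alpha_n},W_*),\Delta(W_{\alpha_{n'}},W_*)\}.$$
Take $n=\lfloor\theta n'\rfloor$ with $0<\theta<1$, and let $n'\to\infty$. This gives $\limsup_T\delta_T\le(1-\theta)/\theta$. Letting $\theta\to1$ proves i).

ii) Any limit, as $\alpha\to1$, of cost vectors of feasible policies belongs to $W_*(x)$. Hence $C_*(x,V)\le\liminf C_\alpha(x,V)$. Conversely, suppose that $(c,V-\eta)\in W_*(x)$ and $\Delta(W_\alpha,W_*)<\eta$. Then some policy has costs at most $(c+\eta,V)$. Hence
$$\limsup_{\alpha\to1}C_\alpha(x,V)\le\lim_{\eta\downarrow0}C_*(x,V-\eta).$$
The same argument applies to $\overline C_T$, so both limits exist under (17).

The function $C_*(x,\cdot)$ is nonincreasing and lower semicontinuous. The set where (17) fails is therefore a Borel set that meets every line parallel to $(1,\dots,1)$ in a countable set. It has measure zero by Fubini's theorem.

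iii) Here $W_*(x)$ is convex and contains $(1,V-\eta)$. Mixing with this point, as in [19], gives
$$C_*(x,V-t\eta)\le(1-t)\,C_*(x,V)+t\qquad(0\le t\le1),$$
and (17) follows. ■

**Proof of Theorem 5.1:** i) Choose $0<\eta\le\epsilon/3$ with $C_*(x,V-\eta)\le C_*(x,V)+\epsilon/3$. Put $w^0=(C_*(x,V-\eta)+\eta,\,V)$, so that $w^0-\eta\in W_*(x)$. Take $\hat Z_\alpha$ from Theorem 3.2, with accuracy $\eta/2$. For $\alpha$ close to 1 we have $e(W_*,\hat Z_\alpha)<\eta$, and hence $w^0\in\hat Z_\alpha(x)$.

Since $\hat Z_\alpha\subset B_\alpha\hat Z_\alpha$, we may select definably, for every $\alpha$, $x'$ and $w\in\hat Z_\alpha(x')$, an action $a$ and vectors $z(y)\in\hat Z_\alpha(y)$ with $F_\alpha(x',a,z)\le w$. This is the rule. By the proof of Lemma 3.1 ii), the policy that it generates from $w^0$ has costs at most $w^0$. It is therefore feasible. Its objective is at most $C_*(x,V)+2\epsilon/3$, which is at most $C_\alpha(x,V)+\epsilon$ for $\alpha$ close to 1.

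ii) If a policy has upper average costs at most $w$, then for every $\epsilon>0$ we have $w+\epsilon\in\overline W_T(x)$ for all large $T$. By Theorem 4.1 i), $w\in W_*(x)$.

Now let $w\in\bigcap_yW_*(y)$ and $\epsilon>0$. Choose $T$ with $w+\epsilon\in\overline W_T(y)$ for every $y$. Every $T$ stages, start a policy that achieves this vector from the current state. By monotonicity and translation invariance, the resulting policy satisfies
$$\overline S_{nT+j}\le nT(w+\epsilon)+j\qquad(0\le j<T).$$
Hence $w+\epsilon\in W_{ea}(x)$, and this set is closed. ■

The following example shows why Theorem 4.1 excludes some bounds, and why Theorem 5.1 gives neither a single policy nor equality with the average cost in general.

**Example 5.1** There are three states, and the initial state is 1. In state 1 the controller may stay, move to state 2, or move to state 3, and he may randomize. States 2 and 3 are absorbing. The immediate costs $(d^0,d^1,d^2)$ are $(0,1,0)$ in state 1, $(0,0,1)$ in state 2, and $(1,0,0)$ in state 3. The objective is an expectation, and both constraints must hold almost surely.

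A path that never leaves state 1 has discounted costs $(0,1,0)$. A path that leaves after $n$ stages has discounted costs
$$(0,\,1-\alpha^n,\,\alpha^n)\ \text{ if it enters state 2},\qquad(\alpha^n,\,1-\alpha^n,\,0)\ \text{ if it enters state 3}.$$
Moving at once to state 3 shows that a Slater condition holds for every $V>0$, with a fixed margin for $\alpha$ close to 1.

*An exceptional bound.* Let $V=(1/2,1/2)$. State 2 may be entered only at a time $n$ with $\alpha^n=1/2$. Hence $C_\alpha(1,V)=0$ if $\alpha=2^{-1/n}$ for some $n$, and $C_\alpha(1,V)\ge1/2$ otherwise. The value does not converge. In particular, it is not definable in any o-minimal structure.

*A gap with the average cost.* Let $V>0$ and $V^1+V^2<1$. No feasible policy enters state 2. Leaving state 1 as late as possible gives $C_\alpha(1,V)\to1-V^1$. Now take a policy that is feasible for one discount factor, or for the average cost constraints. It must reach state 3 within a bounded time. Its average objective is therefore 1, and its discounted objective tends to 1 as $\alpha\to1$. So the limit $1-V^1$ is strictly below the average cost value. Moreover, for $\epsilon<V^1$, no single policy is feasible and $\epsilon$-optimal for all $\alpha$ close to 1.
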